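# FISMO Without Momentum Tracking: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

FISMO is a matrix optimizer that whitens the gradient with two Kronecker factors, averages the whitened gradients, and orthogonalizes the average. Xu, Yan and Zhang (2026) state that its average expected gradient norm decays as $\mathcal O(1/\sqrt T)$ down to a mini-batch noise floor. Their argument compares the momentum with the current gradient, so it must control how fast the factors move. We prove the theorem without this comparison, by reading the momentum recursion once as an inner product and once as a triangle inequality. Under the damping condition used in their appendix, the whole proof consists of two short lemmas and one expectation. A further Cauchy–Schwarz estimate and a stopping time remove that condition. This gives the theorem as stated, for every damping and averaging parameter.

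## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. FISMO (Xu et al., 2026) performs this operation in coordinates given by a running Kronecker approximation of the Fisher matrix. Its main guarantee (Theorem 5.8 there) says that, with step size $\eta=C/\sqrt T$,

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(W_{t-1})\|_*
=\mathcal O\!\left(\frac{R+rL+G_*}{\sqrt T}+\frac{G_*}{T}+\frac{\sigma\sqrt r}{\sqrt B}\right).\tag{1}
$$

The apparent difficulty is that the momentum mixes gradients written in different coordinate systems. The original proof, the only one we know of, tries to show that these systems are close. It uses eight lemmas, including an integral formula for inverse square roots and a drift estimate for the factors. It also uses two restrictions on the hyperparameters that the theorem does not mention. This leads to a question:

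> **Does the convergence of FISMO require its momentum to stay close to the current gradient?**

It does not. Whitening the gradient and unwhitening the step are adjoint maps, so they cancel in the inner product that measures descent. What remains telescopes, however the coordinates move.

### 1.1 Main Contributions

- **Descent without tracking.** One pathwise inequality (Lemma 4.5) replaces the tracking, perturbation and drift estimates.
- **A short proof in the original regime.** Under the damping condition of Xu et al., a three-line induction (Lemma 4.6) finishes the proof. The constants are explicit and independent of the averaging parameter.
- **The theorem as stated.** For arbitrary damping, the matrix recursions reduce to one scalar inequality (Lemma 4.7). Both unstated restrictions are thereby removed.

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Weights are $m\times n$ matrices, and $r=\min(m,n)$. If $M=U\Sigma V^\top$ is a singular value decomposition, then $\operatorname{Polar}(M)=UV^\top$.

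## 2 Related Work

**Tracking Analyses.** Cutkosky and Mehta (2020) analyze normalized SGD by bounding the distance between the momentum and the gradient. Analyses of Muon commonly follow this route (Li and Hong, 2025; Kovalev, 2025; Li and Tan, 2026), and Xu et al. (2026) carry it into whitened coordinates.

**Lyapunov Analyses.** Adding a convex function of the momentum to the loss is the idea behind the Lion-$\mathcal K$ analysis of Chen et al. (2023). Chen et al. (2025) apply it to Muon with the nuclear norm. Closest to our argument, Liang et al. (2024, Section 4) show in continuous time that such a Lyapunov function survives time-varying linear maps, including two-sided ones, because a map cancels against its adjoint. The telescoping step of Lemma 4.5 is a discrete form of their observation. We turn it into a stochastic rate for FISMO and supply the necessary control of the factors.

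**Coupled Kronecker Factors.** FISMO's factor updates are close to those of KL-Shampoo (Lin et al., 2025). For a projected variant of that method, Sun and Wei (2026) prove convergence assuming an eigenvalue floor, which is enforced by clipping. We derive the required bounds from the recursion itself. Stopping the process before its steps become large is a standard device, used for Adam by Li et al. (2023).

## 3 Preliminaries

**The FISMO Iteration.** Fix a step size $\eta>0$, momentum $\beta\in[0,1)$, averaging parameter $\gamma\in[0,1]$ and damping $\mu>0$. Start from $W_0$, with $P_0=I_m$, $Q_0=I_n$ and $M_0=0$. At step $t$, draw $G_t=\frac1B\sum_{i=1}^B\nabla\ell(W_{t-1};\xi_{t,i})$ and set

$$
p_tP_t=\gamma P_{t-1}+(1-\gamma)\left(\tfrac1nG_tQ_{t-1}^{-1}G_t^\top+\mu I_m\right),\tag{2}
$$

$$
q_tQ_t=\gamma Q_{t-1}+(1-\gamma)\left(\tfrac1mG_t^\top P_t^{-1}G_t+\mu I_n\right),\tag{3}
$$

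$$
\widetilde G_t=P_t^{-1/2}G_tQ_t^{-1/2},\qquad M_t=\beta M_{t-1}+(1-\beta)\widetilde G_t,
$$

$$
\Delta W_t=P_t^{-1/2}\operatorname{Polar}(M_t)\,Q_t^{-1/2},\qquad W_t=W_{t-1}-\eta\,\Delta W_t .
$$

The scalars $p_t,q_t>0$ are chosen so that $\operatorname{tr}P_t=m$ and $\operatorname{tr}Q_t=n$. By induction, the right sides of (2) and (3) are symmetric positive definite. This is Algorithm 1 of Xu et al.: their symmetrization has no effect, and their damping multipliers $\operatorname{tr}(P_{t-1})/m$ and $\operatorname{tr}(Q_{t-1})/n$ equal one.

**Normalizers and Step Length.** Put $c=\gamma+(1-\gamma)\mu$. Taking traces in (2) and (3) gives

$$
p_t=c+\frac{1-\gamma}{mn}\|G_tQ_{t-1}^{-1/2}\|_F^2,\qquad
q_t=c+\frac{1-\gamma}{mn}\|P_t^{-1/2}G_t\|_F^2.\tag{4}
$$

Since $\|\operatorname{Polar}(M_t)\|_F\le\sqrt r$, we also have

$$
D_t:=\|\Delta W_t\|_F\le\sqrt r\,\|P_t^{-1/2}\|_2\,\|Q_t^{-1/2}\|_2.\tag{5}
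$$

## 4 Convergence Analysis

We use the assumptions of Xu et al. Let $\mathcal F_t$ be the $\sigma$-algebra generated by the first $t$ mini-batches.

**Assumption 4.1 (Lower Bound).** $R:=\mathcal L(W_0)-\inf_W\mathcal L(W)$ is finite.

**Assumption 4.2 (Smoothness).** $\nabla\mathcal L$ is $L$-Lipschitz in the Frobenius norm.

**Assumption 4.3 (Sampling).** Given $\mathcal F_{t-1}$, the $B$ sample gradients are independent. Each has mean $\nabla\mathcal L(W_{t-1})$ and mean squared Frobenius error at most $\sigma^2$.

**Assumption 4.4 (Gradient Bound).** There is $G_*>0$ with $\|G_t\|_*\le G_*$ for all $t$.

Let $G_F\le G_*$ be any uniform bound on $\|G_t\|_F$, and write $N_t=G_t-\nabla\mathcal L(W_{t-1})$. Independence and Jensen's inequality give

$$
\mathbb E\big[\|N_t\|_F^2\mid\mathcal F_{t-1}\big]\le\frac{\sigma^2}{B},\qquad
\|\nabla\mathcal L(W_{t-1})\|_*\le\mathbb E\big[\|G_t\|_*\mid\mathcal F_{t-1}\big]\le G_*.\tag{6}
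$$

The following lemmas are proved in Appendix B. The first uses nothing about the positive definite factors except their traces.

**Lemma 4.5 (Pathwise descent).** *Let $\kappa=\frac{1+\beta}{1-\beta}\sqrt{mn}$. On every sample path and for every $k\ge1$,*

$$
\sum_{t=1}^k\|G_t\|_*\le\kappa\left(\frac R\eta+\sum_{t=1}^k\Big(\frac{L\eta}2D_t^2+\|N_t\|_FD_t\Big)\right).
$$

Only the step length $D_t$ remains to be bounded. Under the damping condition of Xu et al., this is immediate.

**Lemma 4.6 (Large damping).** *If $\lambda:=1-G_F^2/(mn\mu)>0$, then $P_t\succeq\lambda I_m$ and $Q_t\succeq\lambda I_n$ for all $t$. Hence $D_t\le\sqrt r/\lambda$.*

For general damping, the step length is controlled by $p_t$, which contracts as long as consecutive gradients are close.

**Lemma 4.7 (Any damping).** *Let $\gamma<1$ and $\rho=G_*^2/(G_*^2+\mu n^2)\in(0,1)$. There is $K$, depending only on $m,n,\gamma,\mu,G_*$, such that $p_1\le K$ and, for all $t\ge1$,*

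$$
D_t\le Kp_t,\qquad p_{t+1}\le K+\rho\Big(1+\frac{\|G_{t+1}-G_t\|_F^2}{\mu}\Big)p_t .
$$

The theorem is derived from these lemmas in Appendix C.

**Theorem 4.8 (Convergence of FISMO).** *Suppose Assumptions 4.1–4.4 hold, and let $\mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(W_{t-1})\|_*$. The following bounds hold for all $\eta>0$ and $T,B\ge1$.*

*(a) If $\mu>G_F^2/(mn)$, then for every $\gamma\in[0,1]$,*

$$
\mathcal G_T\le\kappa\left(\frac R{\eta T}+\frac{rL\eta}{2\lambda^2}+\frac{\sigma\sqrt r}{\lambda\sqrt B}\right).
$$

*(b) For every $\mu>0$ and $\gamma\in[0,1]$, there is $A$, depending only on $m,n,\beta,\gamma,\mu,G_*$, such that*

$$
\mathcal G_T\le A\left(\frac R{\eta T}+rL\eta+\frac{\sigma\sqrt r}{\sqrt B}+G_*T(L\eta)^4\right).
$$

*In particular, $\eta=C/\sqrt T$ gives (1) in both cases.*

**Remarks.** As in Xu et al., the constant in (1) depends on the hyperparameters, the dimensions and the gradient bound. Part (a) covers every setting treated in their appendix, including those where $\gamma$ varies with $T$. It does not need the two $G_*$ terms of (1).

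Part (b) covers every fixed choice of $\mu$ and $\gamma$. Its last term equals $(CL)^4G_*/T$, so the coefficient of $G_*/T$ involves $L$. Once $T\ge(CL)^6$, that term is at most $G_*L\eta$ and is absorbed by the second term.

## 5 Further Discussion: Comparison with the Original Proof

Xu et al. derive (1) from their Lemmas 5.7 and D.1–D.7. Here that chain is replaced by Lemmas 4.5 and 4.6, and the quantities $\widetilde G_t-M_t$ and $P_t^{-1/2}-P_{t-1}^{-1/2}$ never occur. Lemma 4.7 and the stopping time serve only to reach small damping, which their statement allows but their proof does not treat.

The shorter route also avoids three gaps in the original argument.

1. Their Lemma D.2 assumes $\mu>G_F^2/(mn)$, and their Lemma D.5 assumes $1-\gamma\le c_\gamma\eta$. The bound $\overline K$ from the former is at least $\gamma/((1-\gamma)\mu)$. Under the latter assumption it therefore grows with $T$, although it is treated as a constant.
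2. Their Lemma 5.7 needs a lower bound on the norm of the whitened gradient, but its proof inserts an upper bound.
3. Their Appendix E bounds $\|G_t-G_{t-1}\|_F$ by smoothness alone, although the two gradients come from different mini-batches.

Our estimate has one cost: the factor $(1+\beta)/(1-\beta)$ multiplies every term in (a). The last explicit bound in their appendix has no such factor on the $R$ and $\sigma$ terms. This does not affect (1), where $\beta$ is a constant.

## 6 Conclusions

The convergence theorem for FISMO holds under its stated assumptions. Descent follows from the momentum recursion, smoothness and the trace normalization, with no estimate of how the preconditioners move. The remaining work is to bound the step length.

## Appendix A. Preliminary Facts on Matrix Norms

We use the standard Hölder inequalities

$$
|\langle X,Y\rangle|\le\|X\|_*\|Y\|_2,\qquad \|XYZ\|_*\le\|X\|_F\|Y\|_2\|Z\|_F .
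$$

The polar factor satisfies $\|\operatorname{Polar}(M)\|_2\le1$ and $\langle M,\operatorname{Polar}(M)\rangle=\|M\|_*$. The trace normalization says that $\|P_t^{1/2}\|_F=\sqrt m$ and $\|Q_t^{1/2}\|_F=\sqrt n$.

## Appendix B. Proofs of the Lemmas

**Proof of Lemma 4.5.** We have $\langle G_t,\Delta W_t\rangle=\langle\widetilde G_t,\operatorname{Polar}(M_t)\rangle$ and $\|G_t\|_*=\|P_t^{1/2}\widetilde G_tQ_t^{1/2}\|_*\le\sqrt{mn}\,\|\widetilde G_t\|_*$. The identity $(1-\beta)\widetilde G_t=M_t-\beta M_{t-1}$ therefore gives both

$$
(1-\beta)\langle G_t,\Delta W_t\rangle\ge\|M_t\|_*-\beta\|M_{t-1}\|_*
$$

and

$$
(1-\beta)\|G_t\|_*\le\sqrt{mn}\,\big(\|M_t\|_*+\beta\|M_{t-1}\|_*\big).
$$

Sum each inequality over $t\le k$. Since $M_0=0$, we have $\sum_{t\le k}\|M_{t-1}\|_*\le\sum_{t\le k}\|M_t\|_*$, and so

$$
\sum_{t\le k}\|G_t\|_*\le\kappa\sum_{t\le k}\|M_t\|_*\le\kappa\sum_{t\le k}\langle G_t,\Delta W_t\rangle .
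$$

By smoothness and $G_t=\nabla\mathcal L(W_{t-1})+N_t$,

$$
\langle G_t,\Delta W_t\rangle\le\frac{\mathcal L(W_{t-1})-\mathcal L(W_t)}\eta+\frac{L\eta}2D_t^2+\|N_t\|_FD_t .
$$

The loss differences sum to at most $R$. ∎

**Proof of Lemma 4.6.** The claim holds at $t=0$. Assume it at $t-1$. Since $G_F^2/(mn)=(1-\lambda)\mu$, equation (4) gives $p_t\le\gamma+(1-\gamma)\mu/\lambda$. By (2),

$$
p_tP_t\succeq\big(\gamma\lambda+(1-\gamma)\mu\big)I_m\succeq\lambda p_tI_m .
$$

Now that $P_t\succeq\lambda I_m$, the same computation with (3) gives $Q_t\succeq\lambda I_n$. The bound on $D_t$ follows from (5). ∎

**Proof of Lemma 4.7.** We first show that, for every $H\in\mathbb R^{m\times n}$ and $\theta\in\mathbb R$,

$$
(1-\gamma)\|P_t^{-1/2}H\|_F^2\le p_t\big(n^2\theta^2+\|H-\theta G_t\|_F^2/\mu\big),\tag{7}
$$

$$
(1-\gamma)\|HQ_t^{-1/2}\|_F^2\le q_t\big(m^2\theta^2+\|H-\theta G_t\|_F^2/\mu\big).\tag{8}
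$$

Let $X=P_t^{-1}H$ and $v=\|P_t^{-1/2}H\|_F^2=\langle H,X\rangle=\operatorname{tr}(X^\top P_tX)$. Since $\operatorname{tr}Q_{t-1}=n$, we have $\langle G_t,X\rangle^2\le n\|X^\top G_tQ_{t-1}^{-1/2}\|_F^2$. Dropping $\gamma P_{t-1}$ from (2) thus gives

$$
p_tv\ge(1-\gamma)\big(\langle G_t,X\rangle^2/n^2+\mu\|X\|_F^2\big).
$$

On the other hand, $v=\theta\langle G_t,X\rangle+\langle H-\theta G_t,X\rangle$, so Cauchy–Schwarz gives

$$
v^2\le\big(n^2\theta^2+\|H-\theta G_t\|_F^2/\mu\big)\big(\langle G_t,X\rangle^2/n^2+\mu\|X\|_F^2\big).
$$

These two inequalities imply (7). The transposed argument, using (3) and $\operatorname{tr}P_t=m$, proves (8).

Take $H=G_t$ and $\theta=\rho$ in (7), noting that $n^2\rho^2+(1-\rho)^2G_*^2/\mu=\rho n^2$. Take $H=G_{t+1}$ and $\theta=1$ in (8). By (4), these choices give

$$
q_t\le c+\frac nm\,\rho\,p_t,\qquad
p_{t+1}\le c+\frac mn\Big(1+\frac{\|G_{t+1}-G_t\|_F^2}\mu\Big)q_t .
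$$

Substituting the first bound into the second proves the recursion for any $K\ge c+c\,\frac mn(1+4G_*^2/\mu)$.

By (4), $p_1\le c+G_*^2$. Finally, $p_tP_t$ and $q_tQ_t$ are both at least $(1-\gamma)\mu I$, and $q_t\le(1+n/m)p_t$ because $c\le p_t$. Hence (5) gives

$$
D_t\le\frac{\sqrt{r(1+n/m)}}{(1-\gamma)\mu}\,p_t .
$$

Let $K$ be the largest of these three constants. ∎

## Appendix C. Proof of Theorem 4.8

**Part (a).** Insert $D_t\le\sqrt r/\lambda$ into Lemma 4.5 with $k=T$. Take expectations, apply (6), and divide by $T$. ∎

**Part (b).** If $\gamma=1$, then $P_t$ and $Q_t$ are identity matrices, and the proof of (a) applies with $\lambda=1$. Assume $\gamma<1$. The constants $K',\omega,\delta,\overline D$ below depend only on $m,n,\gamma,\mu,G_*$.

*Reduction to small noise.* Put $\omega=\rho^{-1/3}>1$ and $\nu_t=1+3\|N_t\|_F^2/\mu$. Since $\|N_t\|_F\le2G_*$, there is $K'$ with $\nu_t^8\le1+K'\|N_t\|_F^2$. Fix $\delta>0$ such that

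$$
1+3\delta^2/\mu\le\omega,\qquad 1+K'\delta^2\le\omega^4 .
$$

If $\sigma/\sqrt B>\delta$, then $\mathcal G_T\le G_*\le(G_*/\delta)\,\sigma/\sqrt B$, and we are done. Otherwise, (6) gives $\mathbb E[\nu_t^8\mid\mathcal F_{t-1}]\le\omega^4$.

*Moments of the step length.* Let $\tau$ be the first $t\ge1$ with $L\eta D_t>\delta$, or $\infty$ if there is none. Let $\chi_t=\mathbf 1\{t\le\tau\}$. When $\chi_{t+1}=1$, smoothness gives $\|G_{t+1}-G_t\|_F\le\|N_{t+1}\|_F+\|N_t\|_F+\delta$, and hence

$$
1+\|G_{t+1}-G_t\|_F^2/\mu\le\omega\,\nu_t\,\nu_{t+1}.
$$

Set $Y_0=0$ and $Y_t=\chi_t\nu_tp_t$. Lemma 4.7 now yields, for all $t\ge0$,

$$
Y_{t+1}\le\nu_{t+1}^2\,(K+\rho\,\omega\,Y_t).
$$

The variable $Y_t$ is $\mathcal F_t$-measurable. Conditioning on $\mathcal F_t$ and using Minkowski's inequality, we obtain

$$
\|Y_{t+1}\|_{L^4}\le\omega\big(K+\rho\,\omega\|Y_t\|_{L^4}\big)=\omega K+\omega^{-1}\|Y_t\|_{L^4}.
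$$

Thus $\|Y_t\|_{L^4}\le\omega^2K/(\omega-1)$ for all $t$. Since $\chi_tD_t\le KY_t$,

$$
\|\chi_tD_t\|_{L^4}\le\overline D:=\omega^2K^2/(\omega-1).\tag{9}
$$

*Final bound.* On $\{\tau=t\}$ we have $L\eta\,\chi_tD_t>\delta$. Markov's inequality and (9) therefore give

$$
\mathbb P(\tau\le T)\le T\,(L\eta\overline D/\delta)^4 .
$$

Apply Lemma 4.5 on each path with $k=\min(\tau,T)$, and bound any later $\|G_t\|_*$ by $G_*$:

$$
\sum_{t=1}^T\|G_t\|_*\le\kappa\left(\frac R\eta+\sum_{t=1}^T\chi_t\Big(\frac{L\eta}2D_t^2+\|N_t\|_FD_t\Big)\right)+G_*T\,\mathbf 1\{\tau\le T\}.
$$

Take expectations and divide by $T$. By (6), (9) and Cauchy–Schwarz,

$$
\mathcal G_T\le\kappa\left(\frac R{\eta T}+\frac{\overline D^2L\eta}2+\frac{\overline D\,\sigma}{\sqrt B}\right)+\Big(\frac{\overline D}{\delta}\Big)^4G_*T(L\eta)^4 .
$$

This proves (b). For $\eta=C/\sqrt T$, the four terms in the statement of (b) become $R/(C\sqrt T)$, $CrL/\sqrt T$, $\sigma\sqrt r/\sqrt B$ and $(CL)^4G_*/T$, which gives (1). ∎
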